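\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\leb}{\operatorname{Leb}}
\newcommand{\dlog}{\dim_{\log}}
\newcommand{\eps}{\varepsilon}

\title[Quantile oriented indices under a second moment alone]{Root-$n$ estimation of quantile oriented sensitivity indices under a second moment alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

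\begin{document}

\begin{abstract}
We construct an estimator of quantile oriented sensitivity indices that uses $n+o(n)$ runs and is asymptotically equivalent to the estimator that knows the conditional quantiles. This holds for every square integrable model, at all quantile levels outside a set of logarithmic Hausdorff dimension at most $1/2$. No procedure can lower this dimension. For designs fixed in advance, the optimal dimension is $1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y=f(X,Z)$ be the output of a numerical code, where $X$ is the input (or group of inputs) under study and $Z$ gathers the other inputs, independent of $X$. The Sobol index $\var(\E(Y|X))/\var(Y)$ is the usual measure of the influence of $X$. Its pick-freeze estimator satisfies a central limit theorem at rate $\sqrt n$ under a moment condition only, in any dimension and however rough $f$ may be \cite{JKLNP}.

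When the quantity of interest is the quantile of $Y$ at a level $\alpha\in\,]0,1[$, Fort, Klein and Rachdi \cite{FKR} replace the squared error by the contrast
\[
\psi_\alpha(y,s)=(y-s)(\alpha-\1_{y\le s}).
\]
This gives the index of quantile oriented sensitivity analysis (QOSA):
\begin{equation}\label{eq:index}
S^\alpha=1-\frac{\E\big(\min_{s}\E[\psi_\alpha(Y,s)\,|\,X]\big)}{\min_{s}\E[\psi_\alpha(Y,s)]}.
\end{equation}
Maume-Deschamps and Niang \cite{MN} expressed $S^\alpha$ through the Conditional Tail Expectation and derived a kernel estimator. They stated the analogue of the pick-freeze theorem: asymptotic normality at rate $\sqrt n$ whenever $Y$ is square integrable \cite[Proposition 4.2]{MN}. Their proof, however, centres sums built from estimated quantiles as if these quantiles were exact. Other estimators use kernels \cite{BFIL} or random forests \cite{EM}. To our knowledge, none has a central limit theorem under moment assumptions alone.

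We determine how far such a theorem holds. At a prescribed level it is false, whatever the estimator and the design. At nearly all levels, however, it holds in a strong form. For every square integrable model, our estimator uses an ordinary $n$-sample and $o(n)$ further runs, and has the same Gaussian limit as if the true quantiles were known (Theorem \ref{thm:clt}). The levels at which this may fail form a set of Hausdorff dimension zero. Measured with the finer gauges $(\log 1/r)^{-s}$, this set has dimension at most $1/2$, and this value is optimal. Table \ref{tab} gives the answer for three kinds of designs.

\begin{table}[h]
\centering
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Design & Levels at which the rate $\sqrt n$ is lost\\
\hline
Independent sample & almost every level\\
Fixed in advance & a set of logarithmic dimension exactly $1$\\
Sequential & a set of logarithmic dimension exactly $1/2$\\
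\hline
\end{tabular}}
\medskip
\caption{The best procedure against its worst square integrable model (Corollary \ref{cor}).}\label{tab}
\end{table}

The numerator in \eqref{eq:index} is a nested expectation with a kink, and we borrow several tools from that field. Antithetic multilevel differences appear in \cite{BHR,GG}, where the Monte Carlo rate is obtained under regularity or margin conditions at the kink. Their unbiased randomization comes from \cite{BG,RG}. Adaptive inner sample sizes are used in \cite{GH}, and early abandonment of unpromising coins in \cite{LV}. Worst-case rates for nested expectations are the subject of the recent preprints \cite{D1,D2,Curv}. We have not seen their proofs, and we claim no priority for the single-level Lemmas \ref{lem:screen} and \ref{lem:kl}, which may overlap with them. Our theorems concern one fixed model and all levels. The first line of Table \ref{tab} is a variant of the slow rates for the Bayes error in \cite{ADG}, and the gluing of independent hard pieces in Section \ref{sec:lower} follows that tradition.

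Section \ref{sec:def} defines the regular levels and bounds the size of their complement. Section \ref{sec:coin} reduces the bias of a plug-in estimator to a coin tossing problem. Section \ref{sec:est} contains the estimators and their limit theorems, and Section \ref{sec:lower} the lower bounds.

\section{Main definitions}\label{sec:def}

Throughout, $X\in\R^d$ and $Z$ are independent, $f$ is measurable, and $Y=f(X,Z)$ is non-constant with $\E Y^2<\infty$. A \emph{run} is one evaluation of $f$. A \emph{replicate at $x$} is a run $f(x,Z')$, where $Z'$ is a fresh copy of $Z$. The letter $C$ denotes constants that depend at most on $\alpha$.

Let $F(t|x)=\PP(f(x,Z)\le t)$ and $q_\beta(x)=\inf\{t:F(t|x)\ge\beta\}$. Let $q^*_\beta$ be the $\beta$-quantile of $Y$. We have
\begin{equation}\label{eq:layer}
\E[\psi_\alpha(Y,s)\,|\,X=x]=(1-\alpha)\int_{-\infty}^sF(t|x)\,dt+\alpha\int_s^\infty(1-F(t|x))\,dt,
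\end{equation}
which is minimal at $s=q_\alpha(x)$. Hence
\[
S^\alpha=1-T_\alpha/D_\alpha,\qquad T_\alpha=\E\psi_\alpha(Y,q_\alpha(X)),\qquad D_\alpha=\E\psi_\alpha(Y,q^*_\alpha)>0.
\]
By Markov's inequality,
\begin{equation}\label{eq:markov}
q_\beta(X)^2\le \frac{\E(Y^2|X)}{\min(\beta,1-\beta)},
\end{equation}
so $Q(\beta)=\E q_\beta(X)$ is finite. Define a measure on $[0,1]$ by
\[
\mu(B)=\E\,\leb\{t\in\R:F(t|X)\in B\}.
\]
For $0<\beta<\beta'<1$ we have $\mu([\beta,\beta'[)=Q(\beta')-Q(\beta)$. Thus $\mu$ is finite on compact subsets of $]0,1[$. When the conditional laws are continuous, the tail expectation $\E(Y|Y>q_\alpha(X))$ of \cite{MN} equals $(1-\alpha)^{-1}\int_\alpha^1Q$.

\begin{definition}
The level $\alpha$ is \emph{regular} if $\beta\mapsto q^*_\beta$ is continuous at $\alpha$ and if, for some $r>0$,
\begin{equation}\label{eq:reg}
\int_{|\beta-\alpha|<r}\sqrt{\log\frac{e}{|\beta-\alpha|}}\;\mu(d\beta)<\infty .
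\end{equation}
\end{definition}

The integrand is infinite at $\beta=\alpha$. At a regular level we therefore have $\mu(\{\alpha\})=0$, and the conditional $\alpha$-quantile is almost surely unique.

Let $\mathcal H^s$ be the Hausdorff measure with gauge $h_s(r)=(\log 1/r)^{-s}$. The \emph{logarithmic dimension} of $E\subset\,]0,1[$ is
\[
\dlog E=\inf\{s>0:\mathcal H^s(E)=0\}.
\]
A set of finite logarithmic dimension has Hausdorff dimension zero, hence Lebesgue measure zero. The next statement is a classical covering argument (see \cite{Mat}).

\begin{proposition}\label{prop:dim}
Let $\nu$ be a measure that is finite on compact subsets of $]0,1[$, and let $s>0$. The set of $\alpha$ such that $(\log(e/|\cdot-\alpha|))^s$ is $\nu$-integrable on no neighbourhood of $\alpha$ has logarithmic dimension at most $s$. In particular, for every model, the levels that are not regular form a set of logarithmic dimension at most $1/2$.
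\end{proposition}

\begin{proof}
The dimension is stable under countable unions, so we may assume that $\nu$ is finite. Let $s'>s$. If $\nu([\alpha-r,\alpha+r])\le h_{s'}(r)$ for all small $r$, then $\nu\{\beta:\log(1/|\beta-\alpha|)\ge y\}\le y^{-s'}$ for large $y$, and integrability holds. So every point of the set is the centre of intervals of arbitrarily small radius $r$ and mass greater than $h_{s'}(r)$.

Vitali's lemma gives a disjoint family of such intervals, with radii $r_i$ as small as we wish, whose fivefold enlargements cover the set. For small radii,
\[
\sum_i h_{s'}(10r_i)\le2\sum_i h_{s'}(r_i)\le2\nu(]0,1[).
\]
The set thus has finite $\mathcal H^{s'}$ measure for every $s'>s$. For the last claim, take $\nu=\mu$ and note that $q^*$ has countably many jumps.
\end{proof}

A \emph{procedure} produces, for each $n$ and $\alpha$, an estimate $\widehat S^\alpha_n$ from at most $n$ runs. It knows the law of the inputs and has a random seed. It may choose each point $(x,z)$ freely, using $\alpha$, the seed and the previous outputs. All these maps are jointly measurable. The design is \emph{fixed} if the points do not depend on the outputs. It is an \emph{independent sample} if they are i.i.d.\ with the law of $(X,Z)$. The \emph{failure set} of the procedure is
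\[
\mathcal F(f)=\big\{\alpha:\ \sqrt n\,(\widehat S_n^\alpha-S^\alpha)\text{ is not bounded in probability}\big\}.
\]

\section{Relation between the quantile contrast and coin tossing}\label{sec:coin}

A \emph{pilot} is a function $\theta$ with $\E|\theta(X)|<\infty$, meant to approximate $q_\alpha$. Using it in place of $q_\alpha$ creates the bias
\[
R(\theta)=\E\psi_\alpha(Y,\theta(X))-T_\alpha\ge0.
\]
For $t\in\R$, define a half-line $H(x,t)$ and a number $a(x,t)$ by
\[
(H,a)=\begin{cases}(\,]-\infty,t],\ \alpha)&\text{if }t<\theta(x),\\ (\,]t,\infty[,\ 1-\alpha)&\text{if }t\ge\theta(x).\end{cases}
\]
Let $p(x,t)=\PP(Y\in H(x,t)\,|\,X=x)$. Checking whether a replicate at $x$ falls in $H(x,t)$ amounts to tossing a coin with parameter $p(x,t)$. Note that
\begin{equation}\label{eq:pa}
|p(x,t)-a(x,t)|=|F(t|x)-\alpha|.
\end{equation}
Let $I$ be the interval with endpoints $Y$ and $\theta(X)$, closed on the left and open on the right. Under integrals in $t$, we write $p$ and $a$ for $p(X,t)$ and $a(X,t)$.

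\begin{proposition}\label{prop:id}
We have
\[
R(\theta)=\E\int_\R(p-a)_+\,dt=\E\int_I\Big(1-\frac ap\Big)_+dt .
\]
Moreover, $p>a$ only if $t$ lies between $\theta(X)$ and $q_\alpha(X)$.
\end{proposition}

\begin{proof}
By \eqref{eq:layer}, $R(\theta)=\E\int_{q_\alpha(X)}^{\theta(X)}(F(t|X)-\alpha)\,dt$. Now $p-a$ equals $F(t|X)-\alpha$ for $t<\theta(X)$, and $\alpha-F(t|X)$ for $t\ge\theta(X)$. It is therefore nonnegative strictly between $\theta(X)$ and $q_\alpha(X)$, and nonpositive outside the closed interval they delimit. This gives the first equality and the last claim. Finally, $t\in I$ if and only if $Y\in H(X,t)$, so $\PP(t\in I\,|\,X)=p$.
\end{proof}

We now fix $a\in\{\alpha,1-\alpha\}$ and estimate $(1-a/p)_+$ without bias from tosses of a coin with unknown parameter $p\in[0,1]$.

Choose a smooth $\chi\ge0$, supported in $[1,4]$, such that $\sum_{j\ge1}\chi(2^js)=1$ for $0<s\le1$. For $j\ge1$, put
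\begin{gather*}
g_j(p)=(1-a/p)_+\,\chi(2^j(p-a)),\qquad d_j(p)=\operatorname{dist}\big(2^j(p-a),[1,4]\big),\\
A_j=\{p:\ 1/4\le2^j(p-a)\le5\}.
\end{gather*}
Then $\sum_jg_j(p)=(1-a/p)_+$, $|g_j|\le C2^{-j}$ and $|g_j''|\le C2^j$. The function $g_j$ vanishes where $d_j>0$, and $d_j>3/4$ outside $A_j$. By Hoeffding's inequality, the frequency $\hat p$ of heads in at least $32s4^j$ tosses satisfies
\begin{equation}\label{eq:hoef}
\PP\big(2^j|\hat p-p|>1/4\big)\le2e^{-4s}.
\end{equation}

Given integers $j,r\ge1$, let $m=32r4^j$. Draw $N$ with $\PP(N=l)=2\cdot3^{-l}$ for $l\ge1$, and toss the coin $2^Nm$ times. Let $\hat p$ be the frequency in the first $m$ tosses, and let $\hat p'$ and $\hat p''$ be the frequencies in the two halves. Following \cite{BG}, set
\[
B_{j,r}=g_j(\hat p)+\frac{3^N}2\,\Delta,\qquad
\Delta=g_j\Big(\frac{\hat p'+\hat p''}2\Big)-\frac{g_j(\hat p')+g_j(\hat p'')}2 .
\]

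\begin{lemma}\label{lem:base}
The variable $B_{j,r}$ uses $4m$ tosses on average. It satisfies $\E B_{j,r}=g_j(p)$ and $\E B_{j,r}^2\le C4^{-j}$. If $d_j(p)>1/4$, then $\E B_{j,r}^2\le C4^{-j-r}$.
\end{lemma}

\begin{proof}
The first claim follows from $\E2^N=4$. Taylor's formula gives $|\Delta|\le C2^j(\hat p'-\hat p'')^2$, so
\[
\E(\Delta^4|N=l)^{1/2}\le C4^j(2^lm)^{-2}\le C4^{-j-l}.
\]
Since $\sum_l3^l4^{-l}<\infty$, we get $\E B_{j,r}^2\le C4^{-j}$.

Let $e_l$ be the mean of $g_j$ evaluated at the frequency of $2^lm$ tosses. Then $\E B_{j,r}=e_0+\sum_{l\ge1}(e_l-e_{l-1})=\lim_le_l=g_j(p)$.

Suppose that $d_j(p)>1/4$. Then $\Delta=0$ unless $\hat p'$ or $\hat p''$ is further than $2^{-j}/4$ from $p$. By \eqref{eq:hoef}, this has probability at most $4e^{-4r}$ given $N$. The Cauchy--Schwarz inequality gives $\E(\Delta^2|N=l)\le C4^{-j-l}e^{-2r}$. Likewise, $\E g_j(\hat p)^2\le C4^{-j}e^{-4r}$. The last claim follows.
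\end{proof}

To save tosses, we compute $B_{j,r}$ only after a screening phase. Define $\xi_{j,r}$ by the following steps, each of which uses fresh tosses. Stopping means returning $0$.
\begin{enumerate}
\item Toss $2^j$ times. If the frequency is further than $2^{-j/4}$ from $a$, continue with probability $1/j$ and stop otherwise. If it is not, continue.
\item For $s=1,\dots,r$, toss a batch of size $32\cdot4^j$, and let $\hat p_s$ be the frequency over the first $s$ batches. If $d_j(\hat p_s)>1/2$, continue with probability $1/2$ and stop otherwise. If $d_j(\hat p_s)\le1/2$, continue.
\item Return $B_{j,r}/\Pi$, where $\Pi$ is the product of the continuation probabilities.
\end{enumerate}

\begin{lemma}\label{lem:screen}
Let $\tau_{j,r}$ be the number of tosses used. Then $\E\xi_{j,r}=g_j(p)$, and
\begin{align}
\E\xi_{j,r}^2&\le C4^{-j}\big(\1_{A_j}(p)+j2^{-r}\big),\label{eq:v}\\
\E\tau_{j,r}&\le C4^{j}\big(j^{-1}+\1_{|p-a|\le2^{1-j/4}}+r\1_{A_j}(p)\big).\label{eq:c}
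\end{align}
\end{lemma}

\begin{proof}
Imagine that all the screening tosses are made, even after a stop. Then $\Pi$ is a function of these tosses, and it is the conditional probability of reaching step (3). Hence
\[
\E\xi_{j,r}=\E B_{j,r},\qquad\E\xi_{j,r}^2=\E(1/\Pi)\,\E B_{j,r}^2 .
\]
Call a test \emph{failed} if its adverse outcome occurs: a frequency far from $a$ in step (1), or $d_j(\hat p_s)>1/2$ in step (2). Let $N'$ count the $s$ such that $2^j|\hat p_s-p|>1/4$. By \eqref{eq:hoef}, $\PP(N'\ge k)\le\sum_{s\ge k}2e^{-4s}$, so $\E2^{N'}\le C$.

If $d_j(p)\le1/4$, then $p\in A_j$ and at most $N'$ tests fail in step (2). Also $|p-a|\le5\cdot2^{-j}$, so by Hoeffding's inequality the test of step (1) fails with probability at most $C/j$. Thus $\E(1/\Pi)\le C$. If $d_j(p)>1/4$, we use $1/\Pi\le j2^r$. In both cases, Lemma \ref{lem:base} gives \eqref{eq:v}.

Step (1) costs $2^j\le 4^j/j$ tosses. By Hoeffding's inequality, step (2) is reached with probability at most $C/j+\1_{|p-a|\le2^{1-j/4}}$. From there on, the mean cost is always at most $Cr4^j$.

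If $p\notin A_j$, then $d_j(p)>3/4$, and all but at most $N'$ tests fail in step (2). The probability of surviving $s$ of these tests is then at most $2^{-s}\E2^{N'}$. The mean cost from step (2) on is therefore at most $C4^j(\sum_{s\ge0}2^{-s}+r2^{-r})\le C4^j$. This proves \eqref{eq:c}.
\end{proof}

\begin{remark}
A coin with $p-a\approx2^{-J}$ is costly at about $J$ scales, but creates variance essentially at its own scale only. Giving scale $j$ an effort $j^{-1/2}$ makes both totals of order $\sqrt J$. This explains the square root in \eqref{eq:reg}.
\end{remark}

\section{Estimation of the index}\label{sec:est}

\subsection{Estimation procedure}

Let $\theta$ be a pilot and $\eps\in\,]0,1]$. For $j\ge1$, put
\[
\gamma_j=\min(1,2^j\eps),\qquad\rho_j=\gamma_j\,4^{-j}j^{-1/2},\qquad r_j=\big\lceil\log_2(2j^3/\gamma_j^2)\big\rceil .
\]
Given a run $(X,Y)$, draw independent Poisson processes $\mathcal P_j$ of intensities $\rho_j$ on $I$. They have finitely many points in total. For each $t\in\mathcal P_j$, compute a copy $\xi_{j,t}'$ of $\xi_{j,r_j}$ with $a=a(X,t)$. The tosses are the indicators that fresh replicates at $X$ fall in $H(X,t)$. The \emph{correction} attached to the run is
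\[
\Gamma=\sum_{j\ge1}\rho_j^{-1}\sum_{t\in\mathcal P_j}\xi'_{j,t}.
\]

\begin{proposition}[Bias, cost and variance]\label{prop:corr}
At every level,
\begin{equation}\label{eq:mean}
\E\Gamma=R(\theta),\qquad0\le\E(\Gamma|X,Y)\le|\theta(X)-q_\alpha(X)|.
\end{equation}
Let $\alpha$ be regular and $K<\infty$. There is a bounded function $\Omega$ on $]0,1]$, tending to $0$ at $0$, with the following property. For every $\eps$ and every pilot with $\E|Y-\theta(X)|\le K$, the correction uses at most $\Omega(\eps)$ replicates on average, and
\begin{equation}\label{eq:var}
\E\var(\Gamma|X,Y)\le\Omega(\eps)+C\,\frac{R(\theta)}{\eps}\Big(\log\frac1\eps\Big)^{3/2}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:v}, $\sum_j\E|\xi_{j,r_j}|\le C$. Campbell's formula then gives $\E(\Gamma|X,Y)=\int_I(1-a/p)_+dt$, and \eqref{eq:mean} follows from Proposition \ref{prop:id}.

The variance formula for Poisson sums, together with \eqref{eq:v}, gives
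\begin{equation}\label{eq:v2}
\var(\Gamma|X,Y)\le C\int_I\sum_j\Big(\gamma_j^{-1}j^{1/2}\1_{A_j}(p)+\gamma_jj^{-3/2}\Big)dt .
\end{equation}
Since $\sqrt{\gamma_j}\,r_j\le Cj$, the bound \eqref{eq:c} shows that the conditional mean number of replicates is at most
\begin{equation}\label{eq:c2}
C\int_I\sum_j\sqrt{\gamma_j}\,\Big(j^{-3/2}+j^{-1/2}\1_{|p-a|\le2^{1-j/4}}+j^{1/2}\1_{A_j}(p)\Big)dt .
\end{equation}

Define
\begin{multline*}
b_j=Kj^{-3/2}+j^{-1/2}\min\big(K,\mu\{\beta:|\beta-\alpha|\le2^{1-j/4}\}\big)\\
+j^{1/2}\min\big(K,\mu\{\beta:1/4\le2^j|\beta-\alpha|\le5\}\big).
\end{multline*}
These numbers depend neither on $\theta$ nor on $\eps$. For $0<\delta\le1$,
\[
\sum_j\Big(j^{-1/2}\1_{\delta\le2^{1-j/4}}+j^{1/2}\1_{1/4\le2^j\delta\le5}\Big)\le C\sqrt{\log(e/\delta)} .
\]
For large $j$, the sets in $b_j$ lie in the neighbourhood given by \eqref{eq:reg}. Hence $\sum_jb_j<\infty$. The function $\Omega(\eps)=C\sum_j\sqrt{\gamma_j}\,b_j$ is therefore bounded, and it tends to $0$ at $0$ by dominated convergence.

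By \eqref{eq:pa} and $\E\leb(I)\le K$, the mean of \eqref{eq:c2} is at most $\Omega(\eps)$. In \eqref{eq:v2}, the same bound covers all the terms $\gamma_jj^{-3/2}$ and the indicator terms with $\gamma_j=1$. For the remaining terms, $j<\log_2(1/\eps)$ and $\gamma_j=2^j\eps$. As $\1_{A_j}(p)\le2^{j+2}(p-a)_+$, Proposition \ref{prop:id} gives
\[
\gamma_j^{-1}j^{1/2}\,\E\int_I\1_{A_j}(p)\,dt\le4j^{1/2}R(\theta)/\eps .
\]
Summing over these $j$ proves \eqref{eq:var}.
\end{proof}

Let $n_0=\lceil\sqrt n\,\rceil$. The estimator is built in three steps, each on a new independent sample.
\begin{enumerate}
\item From $n_0$ runs, build the pilot $\hat\theta$. Its value at $x$ is the empirical $\alpha$-quantile of the outputs at the $\lceil\sqrt{n_0}\,\rceil$ nearest neighbours of $x$, with ties shared as in \cite{Stone}.
\item Make $n_0$ runs and compute their corrections with pilot $\hat\theta$ and $\eps=1$. Let $\widehat R$ be the average of these corrections, and set
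\[
\hat\eps=\min\big(1,(|\widehat R|+n^{-1/5})^{1/2}\big).
\]
\item Make $n$ runs $(X^i,Y_i)$ and compute their corrections $\Gamma_i$ with pilot $\hat\theta$ and $\eps=\hat\eps$. Let $\hat q^*$ be the empirical $\alpha$-quantile of the $Y_i$, and set
\[
\widehat T=\frac1n\sum_{i=1}^n\big(\psi_\alpha(Y_i,\hat\theta(X^i))-\Gamma_i\big),\qquad\widehat D=\frac1n\sum_{i=1}^n\psi_\alpha(Y_i,\hat q^*).
\]
\end{enumerate}
The estimator is $S_n^\alpha=1-\widehat T/\widehat D$, with $S_n^\alpha=0$ if $\widehat D=0$.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Assume only that $\E Y^2<\infty$. At every regular level, and thus outside a set of logarithmic dimension at most $1/2$, the total number of runs is $n+o_\PP(n)$ and
\begin{equation}\label{eq:lin}
\sqrt n\,(S_n^\alpha-S^\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\zeta(X^i,Y_i)+o_\PP(1),
\end{equation}
where
\[
\zeta(x,y)=\frac{(1-S^\alpha)\,\psi_\alpha(y,q^*_\alpha)-\psi_\alpha(y,q_\alpha(x))}{D_\alpha}.
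\]
In particular, $\sqrt n\,(S^\alpha_n-S^\alpha)$ converges in law to $\mathcal N(0,\sigma^2)$, with $\sigma^2=\E\zeta(X,Y)^2$.
\end{theorem}

The expansion \eqref{eq:lin} is that of the infeasible estimator which uses the true quantiles $q_\alpha(\cdot)$ and $q_\alpha^*$.

\begin{proof}
\emph{The pilot.} We use Stone's theorem \cite{Stone}. For any law of $(X,Y)$ and any integrable $\varphi(Y)$, the nearest neighbour average of the values $\varphi(Y_i)$, evaluated at an independent $X$, converges in $L^1$ to $\E(\varphi(Y)|X)$. This holds whenever the number of neighbours tends to infinity and their proportion tends to zero.

Apply it to $\varphi=\1_{]-\infty,t]}$ for rational $t$. Since the conditional $\alpha$-quantile is almost surely unique, $\hat\theta(X)\to q_\alpha(X)$ in probability. Next apply it to $\varphi(y)=y^2$. The empirical form of \eqref{eq:markov} shows that $\hat\theta(X)^2$ is uniformly integrable. Therefore
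\[
\delta_n:=\|\hat\theta-q_\alpha\|_{L^2(\PP_X)}\longrightarrow0\quad\text{in probability.}
\]
We work on the event $\delta_n\le1$, where Proposition \ref{prop:corr} applies with $K=\E|Y-q_\alpha(X)|+1$.

\emph{The choice of $\hat\eps$.} Condition on step (1). By \eqref{eq:mean} and \eqref{eq:var}, the corrections of step (2) have mean $R(\hat\theta)\le\delta_n$ and second moment at most $1+\Omega(1)$. By Chebyshev's inequality, $|\widehat R-R(\hat\theta)|\le n^{-1/5}$ with probability tending to one. Hence $\hat\eps\to0$ in probability, and $R(\hat\theta)\le\hat\eps^2$ with probability tending to one.

\emph{The cost.} Steps (1) and (2) use $O_\PP(\sqrt n)$ runs. Given these steps, step (3) uses $n$ runs and, on average, at most $n\Omega(\hat\eps)=o_\PP(n)$ replicates.

\emph{The numerator.} Given steps (1) and (2), the variables
\[
W_i=\psi_\alpha(Y_i,\hat\theta(X^i))-\Gamma_i-\psi_\alpha(Y_i,q_\alpha(X^i))
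\]
are i.i.d., and they are exactly centred by \eqref{eq:mean}. The contrast is $1$-Lipschitz in its second argument. So when $R(\hat\theta)\le\hat\eps^2$, the conditional $L^2$ norm of $W_i$ is at most
\[
2\delta_n+\big(\Omega(\hat\eps)+C\hat\eps\,(\log1/\hat\eps)^{3/2}\big)^{1/2}=o_\PP(1).
\]
It follows that $\widehat T=n^{-1}\sum_i\psi_\alpha(Y_i,q_\alpha(X^i))+o_\PP(n^{-1/2})$.

\emph{The denominator.} Let $D(s)=\E\psi_\alpha(Y,s)$, let $D_n$ be its empirical version, and let $F_n$ be the empirical distribution function of the $Y_i$. The derivative of $D_n-D$ is $F_n-F_Y$. Since $\hat q^*$ minimizes $D_n$ and $q_\alpha^*$ minimizes $D$,
\begin{equation}\label{eq:den}
0\le D_n(q^*_\alpha)-\widehat D\le|\hat q^*-q^*_\alpha|\,\|F_n-F_Y\|_\infty=o_\PP(n^{-1/2}).
\end{equation}
Here $\hat q^*\to q_\alpha^*$ because $q^*$ is continuous at $\alpha$.

Inserting both expansions into $S_n^\alpha-S^\alpha=((1-S^\alpha)\widehat D-\widehat T)/\widehat D$ gives \eqref{eq:lin}. Finally, $\zeta(X,Y)$ is centred, and it is square integrable by \eqref{eq:markov}.
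\end{proof}

\begin{remark}
The empirical mean square of the numbers
\[
\big((1-S_n^\alpha)\psi_\alpha(Y_i,\hat q^*)-\psi_\alpha(Y_i,\hat\theta(X^i))+\Gamma_i\big)/\widehat D
\]
converges in probability to $\sigma^2$, because $n^{-1}\sum_iW_i^2\to0$ and $\hat q^*$, $S_n^\alpha$, $\widehat D$ are consistent. This yields asymptotic confidence intervals when $\sigma>0$.
\end{remark}

\begin{remark}
Any pilot with $\delta_n\to0$ in probability may replace nearest neighbours. The $n$ runs of step (3) can be shared between finitely many groups of inputs and regular levels. By \eqref{eq:lin}, the resulting estimators are jointly asymptotically normal, still with $n+o_\PP(n)$ runs in all.
\end{remark}

\subsection{Designs fixed in advance}

If the runs must be planned beforehand, screening is impossible. A single design then serves all levels, at the price of a larger exceptional set.

\begin{proposition}\label{prop:fixed}
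There is a fixed design, depending neither on $\alpha$ nor on $f$, with $(c+o_\PP(1))n$ runs for a numerical constant $c$, and an estimator based on it, with the following property. For every square integrable model, the estimator is asymptotically normal at rate $\sqrt n$ around $S^\alpha$, for all $\alpha$ outside a set of logarithmic dimension at most $1$.
\end{proposition}

\begin{proof}
Take the pilot $\theta=0$, so that $\leb(I)=|Y|$. Let $\pi_j$ be probabilities proportional to $4^{-j}/(j\log^3(j+1))$, and let $r_j=2\lceil\log_2(j+1)\rceil$.

For each of $n$ independent runs $(X,Y)$, draw $J$ with law $\pi$. Then draw the integer $N$ and the replicates at $X$ required by $B_{J,r_J}$. Their number does not depend on the outputs or on $\alpha$, and its mean $128\sum_j\pi_jr_j4^j$ is finite. Let $B(t)$ be the value of $B_{J,r_J}$ computed from these replicates with $H(X,t)$ and $a(X,t)$. Put
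\[
\Gamma=\pi_J^{-1}\int_IB(t)\,dt .
\]
By Lemma \ref{lem:base} and Proposition \ref{prop:id}, $\E\Gamma=R(0)$.

Define $\tilde\mu(A)=\E\big(|Y|\leb\{t:F(t|X)\in A\}\big)$. By \eqref{eq:markov}, this measure is finite on compact subsets of $]0,1[$. The Cauchy--Schwarz inequality on $I$ and Lemma \ref{lem:base} give
\[
\E\Gamma^2\le C\sum_jj\log^3(j+1)\Big(\frac{\E Y^2}{j^4}+\min\big(\E Y^2,\tilde\mu\{\beta:\tfrac14\le2^j|\beta-\alpha|\le5\}\big)\Big).
\]
This is finite as soon as $(\log(e/|\cdot-\alpha|))^s$ is $\tilde\mu$-integrable near $\alpha$ for some $s>1$. By Proposition \ref{prop:dim}, the other levels, together with the jumps of $q^*$, form a set of logarithmic dimension at most $1$.

Outside this set, the variables $\psi_\alpha(Y_i,0)-\Gamma_i$ are i.i.d.\ and square integrable, with mean $T_\alpha$. Take their average as the numerator and $\widehat D$ as the denominator. The result follows from \eqref{eq:den} and the central limit theorem.
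\end{proof}

\subsection{Illustrations}

\begin{example}[H\"older codes]
Let the inputs be uniform on $[0,1]^k$, and let $f$ be H\"older continuous with any exponent $\eta>0$. Then every level is regular, whatever $k$ and $d$.

Indeed, let $\beta<\beta'$ and suppose that $\delta=q_{\beta'}(x)-q_\beta(x)>0$. The function $f(x,\cdot)$ attains the midpoint of these two quantiles. It stays strictly between them on a set of measure at least $c\delta^{k/\eta}$, where $c>0$ depends only on $f$. This measure is at most $\beta'-\beta$. So $Q$ is H\"older continuous, which implies \eqref{eq:reg}. The same argument shows that $q^*$ is continuous. This covers the Vasicek bond price studied in \cite{MN}, which extends smoothly to the closed cube of parameters.
\end{example}

\begin{example}[Discrete outputs]
Let $Y$ take values in $\{0,1\}$, as the indicator of a failure does. No conditional density exists, and $\mu$ restricted to $]0,1[$ coincides with the law of $P=\PP(Y=0|X)$. Theorem \ref{thm:clt} applies at every $\alpha\ne\PP(Y=0)$ such that $\E\sqrt{\log(e/|P-\alpha|)}<\infty$. No regularity of $P$ as a function of $X$ is needed.
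\end{example}

\section{Optimality of the exceptional sets}\label{sec:lower}

In this section, $X$, $Z_1$ and $Z_2$ are independent and uniform on $[0,1]$. We use codes of the form
\begin{equation}\label{eq:code}
f(x,z_1,z_2)=2b(x,z_1)+z_2,\qquad b(x,z_1)\in\{0,1\}.
\end{equation}
Their output is bounded and has a bounded density, so they satisfy the assumptions of \cite{MN}.

\begin{theorem}\label{thm:lower}
Consider a procedure and a probability measure $\lambda$ on $]0,1[$. Assume one of the following:
\begin{itemize}
\item[(a)] $\lambda$ is carried by a set $E$ with $\mathcal H^{1/2}(E)=0$;
\item[(b)] the design is fixed, and $\lambda$ is carried by a set $E$ with $\mathcal H^{1}(E)=0$;
\item[(c)] the design is an independent sample.
\end{itemize}
Then there is a code $f$ of the form \eqref{eq:code} such that $\lambda(\mathcal F(f))=1$.
\end{theorem}

Taking a Dirac mass in (a) shows that, at a prescribed level, no procedure is $\sqrt n$-consistent for all square integrable models. So Proposition 4.2 of \cite{MN} cannot hold as stated, for its estimator or for any other.

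The proof rests on an information bound for sequential sampling. Let $L\ge1$. For $1\le\ell\le L$, put $u_\ell=2^{-\ell}$ and $v_\ell=\tanh u_\ell$. Let $0<\eta\le v_L/4$ and $\omega\in\{0,1\}$. Under $\PP_\omega$, a \emph{column} is generated as follows.
\begin{itemize}
\item It receives a label $\ell$, uniform on $\{1,\dots,L\}$.
\item With probability $\frac12+\omega\eta/v_\ell$, its drift $v$ is $\pm v_\ell$, with a fair sign. Otherwise $v=0$.
\item Given $v$, it contains independent signs $\pm1$ with mean $v$.
\end{itemize}

\begin{lemma}\label{lem:kl}
An algorithm reads signs one at a time from independent columns, in any adaptive order, without seeing the labels or the drifts. It stops after a bounded random number $N$ of signs. The Kullback--Leibler divergence of the law of its observations under $\PP_0$ from their law under $\PP_1$ is at most $C_0\,\eta^2\,\E_0N/L$, where $C_0$ is a numerical constant.
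\end{lemma}

\begin{proof}
We may condition on the seed. Appending the labels to the observations can only increase the divergence, and the labels have the same law under $\PP_0$ and $\PP_1$. By the chain rule, it suffices to consider, at each step, the divergence between the two laws of the next sign given the past and the labels. We show that its $\PP_0$-mean, given the past alone, is at most $C_0\eta^2/L$.

The choices of the algorithm are functions of the past, so the posterior law factorizes over columns. Suppose that $t$ signs, with sum $z$, have been read in the current column. The likelihood ratio of a drift $\pm v_\ell$ against the drift $0$ is
\[
\Lambda_\ell=\frac{\cosh(u_\ell z)}{(\cosh u_\ell)^t}.
\]
Given the label $\ell$, the next sign has mean
\[
v_\ell\tanh(u_\ell z)\,\frac{\pi\Lambda_\ell}{1-\pi+\pi\Lambda_\ell},\qquad\pi=\frac12+\frac{\omega\eta}{v_\ell}\in\Big[\frac12,\frac34\Big].
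\]
The derivative of the fraction in $\pi$ is at most $16\Lambda_\ell/(1+\Lambda_\ell)^2$. Both means lie in $[-\frac12,\frac12]$, so the divergence is at most $4/3$ times their squared difference. Up to a numerical factor, it is thus at most
\[
\eta^2\tanh^2(u_\ell z)\,\frac{\Lambda_\ell^2}{(1+\Lambda_\ell)^4}.
\]
Under $\PP_0$ and given the past, the label equals $\ell$ with probability
\[
\frac{1+\Lambda_\ell}{\sum_{k}(1+\Lambda_k)}\le\frac{1+\Lambda_\ell}L .
\]
Since $\Lambda^2/(1+\Lambda)^3\le e^{-|\log\Lambda|}$, it remains to bound
\[
\sum_{\ell=1}^L\tanh^2(u_\ell z)\,e^{-|\log\Lambda_\ell|}
\]
uniformly in $t$, $z$ and $L$.

Put $y_\ell=u_\ell|z|$. The terms with $y_\ell\le1$ contribute at most $\sum_{y_\ell\le1}y_\ell^2\le4/3$. For the others, $\log\Lambda_\ell$ is within $\log2$ of $y_\ell-t\log\cosh u_\ell$. For $0\le u\le1$ we have $u^2/3\le\log\cosh u\le u^2/2$. Hence
\[
|y_\ell-t\log\cosh u_\ell|\le y_\ell/2\quad\Longrightarrow\quad1\le tu_\ell/|z|\le9/2 .
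\]
This happens for at most three values of $\ell$, each contributing at most $1$. Every other term is at most $2e^{-y_\ell/2}$, and these terms sum to at most $2\sum_{k\ge0}e^{-2^{k-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case (c), put $E=\,]0,1[$. We construct a random code such that each $\alpha\in E$ belongs to $\mathcal F(f)$ almost surely. Fubini's theorem then gives the result.

\emph{Step 1: the index of the codes \eqref{eq:code}.} Let $\varphi(p)=\min((1-\alpha)p,\alpha(1-p))$ and
\[
G(p)=\varphi(p)+\int_0^1\big[\varphi(pt)+\varphi(p+(1-p)t)\big]\,dt .
\]
With $P(x)=\leb\{z_1:b(x,z_1)=0\}$, formula \eqref{eq:layer} gives
\begin{equation}\label{eq:S}
S^\alpha=1-\frac{\int_0^1G(P(x))\,dx}{G\big(\int_0^1P(x)\,dx\big)}.
\end{equation}
The function $G$ is $2$-Lipschitz, with $\alpha(1-\alpha)/2\le G\le1$. Moreover, $G-\varphi$ is concave and $\varphi(p)+|p-\alpha|/2$ is affine. Therefore, whenever $c\pm\delta\in[0,1]$ and $\delta\ge|c-\alpha|$,
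\begin{equation}\label{eq:kink}
G(c)-\frac{G(c+\delta)+G(c-\delta)}2\ge\frac{\delta-|c-\alpha|}2 .
\end{equation}

\emph{Step 2: the random code.} Cut $[0,1[$ into consecutive intervals of lengths $w_1,w_2,\dots$, and shift them all modulo $1$ by a uniform variable $U$. This cuts the $(x,z_1)$ square into vertical strips. Divide strip $i$ into $n_i^3$ equal columns, and each column into $n_i^3$ equal cells. The function $b$ is constant on each cell.

The contents of the strips are independent of each other and of $U$. Strip $i$ draws a fair bit $\omega_i$. Given this bit, its columns are i.i.d. Each column has a parameter $p$, given which its cells independently carry $b=0$ with probability $p$. It remains to choose $w_i$, $n_i$ and the law of $p$.

In cases (a) and (b), let $s=1/2$ and $s=1$ respectively. Since $\mathcal H^s(E)=0$, we can pool a sequence of covers of $E$. This gives centres $c_i\in\,]0,1[$ and integers $L_i\ge1$ with $\sum_iL_i^{-s}<\infty$, such that
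\[
\mathcal I(\alpha)=\{i:|\alpha-c_i|\le4^{-L_i}\}
\]
is infinite for each $\alpha\in E$. Choose positive numbers $M_i\to\infty$ such that the $w_i=M_iL_i^{-s}$ sum to $1$. Choose $n_i\ge i$ so large that
\[
\eta_i:=\frac{M_i^{1/4}}{w_i\sqrt{n_i}}\le\frac{v_{L_i}}4 .
\]
The columns of strip $i$ are those of Lemma \ref{lem:kl}, with parameters $L_i,\eta_i,\omega_i$ and one sign per cell. Put $\kappa_i=\min(c_i,1-c_i)$. A cell with sign $\sigma$ gets $b=0$ with probability $c_i+\kappa_i\sigma$, using independent auxiliary randomness. Thus $p=c_i+\kappa_iv$.

In case (c), take $w_i=2^{-i}$ and $n_i=8^i$, and let $\mathcal I(\alpha)$ contain every $i$. Let $p=1/2$ if $\omega_i=0$, and let $p$ be uniform on $\{0,1\}$ if $\omega_i=1$.

\emph{Step 3: separation.} Fix $\alpha\in E$ and a large $i\in\mathcal I(\alpha)$. Condition on $U$ and on all the strips other than $i$. In \eqref{eq:S}, replace the contributions of strip $i$ to the two integrals by $w_i\E(G(p)|\omega_i=\omega)$ and $w_i\E(p|\omega_i=\omega)$. Call the result $S_\omega$. There are $n_i^3$ columns with $n_i^3$ cells each, and $G$ is Lipschitz and bounded below. Hence
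\begin{equation}\label{eq:conc}
\E|S^\alpha-S_{\omega_i}|\le Cn_i^{-3/2}.
\end{equation}
The mean of $p$ does not depend on $\omega$, so $S_0$ and $S_1$ have the same denominator, which is at most $1$.

In cases (a) and (b), $L_i\to\infty$ and $\kappa_i\to\min(\alpha,1-\alpha)$ along $\mathcal I(\alpha)$. Hence $|c_i-\alpha|\le\kappa_iv_{L_i}/2$ for large $i$. Applying \eqref{eq:kink} with $\delta=\kappa_iv_\ell$ gives
\[
S_1-S_0\ge\frac{w_i}{L_i}\sum_{\ell=1}^{L_i}\frac{\eta_i}{v_\ell}\cdot\frac{\kappa_iv_\ell}4=\frac{\kappa_iM_i^{1/4}}{4\sqrt{n_i}}=:\Delta_i .
\]
In case (c), \eqref{eq:kink} with $c=\delta=1/2$ gives
\[
S_1-S_0\ge w_i\min(\alpha,1-\alpha)/2=:\Delta_i .
\]
In all cases, $\sqrt{n_i}\,\Delta_i\to\infty$ along $\mathcal I(\alpha)$.

\emph{Step 4: indistinguishability.} Keep the same conditioning, and run the procedure with budget $n_i$. We claim that the total variation distance between the laws of its output under $\omega_i=0$ and $\omega_i=1$ tends to zero. This holds along a subsequence of $\mathcal I(\alpha)$ that depends only on $U$, uniformly in the other strips.

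In cases (a) and (b), regard the auxiliary randomness as part of the seed. The procedure is then an algorithm as in Lemma \ref{lem:kl}, which reads one sign whenever it visits a new cell of strip $i$.

In case (a), the divergence is at most $C_0\eta_i^2n_i/L_i=C_0M_i^{-3/2}$.

In case (b), let $N_i$ be the number of design points in strip $i$. It depends only on $U$ and the seed, and $\E N_i\le n_iw_i$. By Fatou's lemma, for almost every $U$, the ratio $\E(N_i|U)/(n_iw_i)$ is bounded along a subsequence of $\mathcal I(\alpha)$. Along it, the divergence is $O(\eta_i^2n_iw_i/L_i)=O(M_i^{-1/2})$. In both cases, Pinsker's inequality proves the claim.

In case (c), two sample points fall in the same column of strip $i$ with probability at most $n_i^2/n_i^3$. Otherwise, the values of $b$ observed in this strip are independent fair bits under both hypotheses. This proves the claim in case (c).

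\emph{Step 5: failure for almost every code.} Let $\mathcal B_i$ be the event that the random code satisfies
\[
\PP_{\rm seed}\big(|\widehat S^\alpha_{n_i}-S^\alpha|\ge\Delta_i/4\big)\ge1/6 .
\]
Along the subsequence of Step 4, the two-point testing bound shows that $|\widehat S_{n_i}^\alpha-S_{\omega_i}|\ge\Delta_i/2$ with conditional probability at least $1/2-o(1)$. By \eqref{eq:conc}, for large $i$ we then have $|\widehat S_{n_i}^\alpha-S^\alpha|\ge\Delta_i/4$ with conditional probability at least $1/3$. So $\mathcal B_i$ has conditional probability at least $1/6$.

Let $\mathcal B$ be the event that $\mathcal B_i$ occurs for infinitely many $i\in\mathcal I(\alpha)$. Let $\mathcal G_m$ be the $\sigma$-field generated by $U$ and the first $m$ strips. For every $m$, almost surely,
\[
\PP(\mathcal B|\mathcal G_m)\ge\limsup_{i\in\mathcal I(\alpha)}\PP(\mathcal B_i|\mathcal G_m)\ge1/6 .
\]
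By L\'evy's zero-one law, the left side tends to $\1_{\mathcal B}$ as $m\to\infty$. Hence $\PP(\mathcal B)=1$. Since $\sqrt{n_i}\,\Delta_i\to\infty$, we have $\alpha\in\mathcal F(f)$ on $\mathcal B$.
\end{proof}

\begin{corollary}\label{cor}
With the maximum taken over all square integrable models,
\[
\min_{\text{procedures}}\ \max_f\ \dlog\mathcal F(f)=\frac12,\qquad
\min_{\substack{\text{procedures with}\\ \text{a fixed design}}}\ \max_f\ \dlog\mathcal F(f)=1 .
\]
Every procedure based on an independent sample has, for some model, a failure set of full Lebesgue measure.
\end{corollary}

\begin{proof}
For the upper bounds, run the estimators of Theorem \ref{thm:clt} and Proposition \ref{prop:fixed} with sample sizes $\lfloor n/2\rfloor$ and $\lfloor n/(2c)\rfloor$. Return $0$ if more than $n$ runs would be needed. Outside the exceptional sets, this happens with probability tending to zero.

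For the lower bounds, let $s\in\{1/2,1\}$ and $\ell_k=k2^{k/s}$. Let $\lambda_s$ be the law of $\frac14+\sum_{k\ge1}e_k2^{-\ell_k}$, where the $e_k$ are independent fair bits. Its support is covered by $2^{k-1}$ intervals of length $2^{1-\ell_k}$. Since $2^k\ell_k^{-s}=k^{-s}\to0$, the support is $\mathcal H^s$-null. Theorem \ref{thm:lower} gives a code with $\lambda_s(\mathcal F(f))=1$.

An interval of length $r\in[2^{-\ell_{k+1}-1},2^{-\ell_k-1}[$ has $\lambda_s$-mass at most $2^{-k}$. This is $O(h_{s'}(r))$ for every $s'<s$. By the mass distribution principle, every set of positive $\lambda_s$-measure has logarithmic dimension at least $s$.

The last claim is case (c) of Theorem \ref{thm:lower}, with $\lambda$ the Lebesgue measure.
\end{proof}

\begin{remark}
No procedure allows the square root in \eqref{eq:reg} to be replaced by a smaller power of the logarithm. By Proposition \ref{prop:dim}, its failure sets would then all have logarithmic dimension below $1/2$.
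\end{remark}

\section{Conclusion}

A second moment suffices for $\sqrt n$ inference on quantile oriented indices, in any dimension, except at a very thin set of levels. At the other levels, not knowing the conditional quantiles costs nothing to first order, provided that a vanishing fraction of the runs is spent on replicates. An independent sample cannot achieve this, and no design removes the exceptional levels.

The results are asymptotic for a fixed model. The numerical constants were chosen for the proofs, and their tuning for moderate budgets remains to be studied. On the theoretical side, we have found the critical dimension of the exceptional sets, but not which sets of dimension exactly $1/2$ are unavoidable.

\end{document}
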